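# Batch gradient method with smoothing $L_{1/2}$ regularization and a warm-up prunes wide feedforward networks to minimal fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which architecture is left when a wide network is trained by the batch gradient method with smoothing $L_{1/2}$ regularization. The network has one hidden tanh layer and a linear output node. It starts from dense Gaussian input weights and small output weights. The penalty coefficient lies in a window depending on the width, the smoothing parameter and learning rate are small, and the output weights use a wider smoothing interval during a warm-up. Three results are proved, each with high probability. First, for every training set that such networks can fit and every sufficiently large width, the pruned network has small error, and its largest fan-in is exactly the least one with which the set can be fitted. Second, for a noisy polynomial of bounded degree in uniform Boolean inputs, each remaining hidden node reads only inputs that occur together in one monomial. Here the width, sample size and number of iterations are polynomial in the number of inputs. Third, the weights converge. For the square error, almost every target and a small enough error level, the pruned limit has the least possible number of weights up to a factor depending only on the fan-in.

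*Key words:* Feedforward neural networks, Batch gradient method, Smoothing $L_{1/2}$ regularization, Pruning, Fan-in, Variable selection

## 1. Introduction

A common way to design a feedforward neural network is to train an oversized one with a penalty term and then delete its small weights [1]. Wu, Fan, Zurada, Wang, Yang and Liu [2] used the $L_{1/2}$ regularizer of [3] for this purpose. They smoothed it at the origin and proved, under boundedness and finiteness assumptions, that the resulting batch gradient method (BGMSR) converges to a stationary point. An online version was treated in [4].

Convergence does not tell us whether the pruning succeeds. The zero network is a local minimizer of the penalized error of a tanh network, and other stationary points may keep many useless connections. The aim of this paper is to prove that the iteration itself, started from a dense random network, removes the right connections.

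Most guarantees of this kind concern global minimizers. Nakhleh and Nowak [5] showed that minimizers of an $\ell^r$ path norm are sparsest ReLU interpolants when $r$ is small enough. They list [2] among the training methods for which no guarantee of finding a sparsest network is known. Consistent selection of inputs or hidden nodes has also been proved for minimizers of lasso-type criteria [6–8]. Pieper and Petrosyan [9] obtained finiteness and approximation results for local minimizers under a concave penalty on the output weights.

For algorithms, the closest results assume a planted ReLU network. Fridovich-Keil and Pilanci [10] recover planted sparse weights from Gaussian data by iterative hard thresholding. The gradient methods of [11, 12] recover a teacher network or its directions. Edelman et al. [13] showed that a wide, sparsely initialized network contains nodes well placed for learning a parity. Abbe et al. [14] proved that random feature models prefer functions of low degree, which concerns the function and not the connections. Tsang et al. [15] read interactions off the input weights of regularized networks and supported this by experiments.

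We measure an architecture by its fan-in, the largest number of inputs read by one hidden node. The least fan-in with which a training set can be fitted is a version of the order of Minsky and Papert [16]. We prove that BGMSR attains it exactly, without being given its value, when the network is sufficiently wide and the parameters satisfy (A1)–(A3) below. For polynomials of bounded degree in uniform Boolean inputs, polynomial width suffices and the method also finds which inputs interact. We make two changes to [2]. The error is measured at a linear output node, and the output weights use a wider smoothing interval during a warm-up. Both layers are trained together with one constant learning rate.

The mechanism is as follows. An input weight that feels only the penalty reaches zero after a lifetime determined by its initial value. Suppose that a fraction $Q$ of the input weights of $q$ hidden nodes is still alive. Then about $qQ^h$ nodes still read $h$ given inputs, so the classes of nodes die out in decreasing order of fan-in. While a class is numerous, it fits its part of the target with tiny output weights, and the data exert almost no force on its input weights. The data therefore begin to hold nodes only when the first indispensable class is nearly exhausted. The main work is to justify this picture while all the weights move.

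Some auxiliary ideas are borrowed. Lemma 6.2(d) is a random feature approximation in the manner of [17], and Lemma 6.5 starts from the usual comparison with a reference vector, as in [18]. The final count of nodes combines the second-order argument of [19] with the saddle avoidance theorem of [20].

Section 2 describes the method. Section 3 states the results, and Section 4 works out examples. Conclusions are drawn in Section 5, and the proofs are collected in the Appendix.

## 2. Batch gradient method with smoothing $L_{1/2}$ regularization and a warm-up

### 2.1. The algorithm

The network has $p$ inputs and $q$ hidden nodes. Node $i$ has input weights $w_i=(w_{i1},\dots,w_{ip})$ and output weight $v_i$, and $W$ collects all the weights. The output is

$$z_W(\xi)=\sum_{i=1}^q v_i\tanh(w_i\cdot\xi).$$

A bias is treated as the weight of a constant input.

Each training input $\xi^j$, $1\le j\le J$, comes with a nonempty closed interval $I_j$ of acceptable outputs, and

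$$\tilde E(W)=\frac1{2J}\sum_{j=1}^J \operatorname{dist}\big(z_W(\xi^j),I_j\big)^2. \tag{2.1}$$

*Point targets* $I_j=\{O^j\}$ give the square error. *Margin targets* $I_j=[1,\infty)$ or $(-\infty,-1]$ describe classification.

For $0<\alpha\le1$ we use the smoothing function of [2]:

$$f_\alpha(x)=\begin{cases}|x|,&|x|\ge\alpha,\\[2pt] -\dfrac{x^4}{8\alpha^3}+\dfrac{3x^2}{4\alpha}+\dfrac{3\alpha}{8},&|x|<\alpha,\end{cases}\qquad F_\alpha(x)=f_\alpha(x)^{1/2}-f_\alpha(0)^{1/2}.$$

The subtracted constant does not affect the gradient. Given a small $a>0$, put

$$E_\alpha(W)=\tilde E(W)+\lambda\sum_iF_\alpha(v_i)+\lambda\sum_{i,l}F_a(w_{il}). \tag{2.2}$$

Fix any $b\in(0,1]$. The iteration is

$$W^{n+1}=W^n-\eta\begin{cases}\nabla E_b(W^n),&n<n_0,\\ \nabla E_a(W^n),&n\ge n_0.\end{cases} \tag{2.3}$$

After the warm-up of $n_0$ steps, the penalty is that of [2].

The *pruned network* $\widehat W$ is obtained from $W$ by deleting all weights of modulus at most $a$, and then all hidden nodes left without an output weight or without input weights. Nothing is deleted during the iteration.

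### 2.2. The order of a training set

Let $\phi(w)=(\tanh(w\cdot\xi^j))_{j\le J}$. For $S\subset\{1,\dots,p\}$ and $0\le h\le p$ define

$$\mathcal V_S=\operatorname{span}\{\phi(w):\operatorname{supp}w\subset S\},\qquad \mathcal V_h=\sum_{|S|=h}\mathcal V_S .$$

Thus $\mathcal V_h$ consists of the outputs of all networks of fan-in at most $h$, of any width. The *order* of the training set is the least $k$ for which $\mathcal V_k$ meets $\prod_jI_j$. It is defined whenever some network fits the set, and it is zero only if the zero network does.

## 3. Pruning and Convergence Results

Put $\Gamma=p\log q$. The following conditions involve two positive constants $\delta$ and $K$.

(A1) The initial weights are independent of one another and of the data. Each $w_{il}^0$ is standard normal, and each $v_i^0$ is uniform on $[-1/q,1/q]$.

(A2) $q^{-\delta}\le\lambda\le\Gamma^{-K}$.

(A3) $0<a\le q^{-K}$, $\ 0<\eta\le a^4$, and $n_0=\lceil\Gamma^2/(\eta\lambda)\rceil$.

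No assumption is made on the trajectory or on the stationary points.

**Theorem 3.1.** Fix a training set of order $k\ge1$. There are $\delta,K,q_0>0$, depending only on this set and on $b$, with the following property. If $q\ge q_0$ and (A1)–(A3) hold, then with probability at least $1-q^{-\delta}$:

(i) For every $n\ge n_0$, the pruned network $\widehat W^n$ has fan-in exactly $k$, and $\tilde E(\widehat W^n)\le\sqrt\lambda$.

(ii) $W^n$ converges to a stationary point $W^*$ of $E_a$, and (i) also holds for $\widehat W^*$.

(iii) For point targets, $\widehat W^*$ has at most $\dim\mathcal V_k$ hidden nodes and at most $(k+1)\dim\mathcal V_k$ weights.

For the second theorem, let $\xi$ be uniform on $\{\pm1\}^{p-1}\times\{1\}$, the last input being the bias. The monomials $\chi_T=\prod_{l\in T}\xi_l$ with $T\subset\{1,\dots,p\}$ and $|T|$ odd form an orthonormal basis of all functions on this set. Let $O$ be a random label with $|O|\le1$, and write

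$$y(\xi)=\mathbb E[O\mid\xi]=\sum_{T\in\mathcal T}y_T\chi_T,\qquad y_T\ne0 .$$

**Theorem 3.2.** Let $k=\max_{T\in\mathcal T}|T|$, where $\mathcal T\neq\emptyset$. There are $\delta,K,q_0>0$, depending only on $k$ and $b$, with the following property. Suppose that $q\ge q_0$, that (A1)–(A3) hold, and that the training set consists of $J\ge q^K$ independent copies of $(\xi,O)$, used as point targets. Then with probability at least $1-q^{-\delta}$:

(i) For every $n\ge n_0$, the input set of each hidden node of $\widehat W^n$ is contained in a member of $\mathcal T$, and $\mathbb E_\xi(z_{\widehat W^n}-y)^2\le\sqrt\lambda$. Every inclusion-maximal $T\in\mathcal T$ with $y_T^2>\sqrt\lambda$ is exactly the input set of some hidden node.

(ii) $W^n$ converges to a stationary point $W^*$ of $E_a$, and (i) also holds for $\widehat W^*$.

(iii) $\widehat W^*$ has at most $2^{k-1}|\mathcal T|$ hidden nodes and at most $(k+1)2^{k-1}|\mathcal T|$ weights.

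If all $y_T^2>\sqrt\lambda$, the retained bits are therefore exactly those on which $y$ depends. No lower-order monomials need be present to lead the training to the higher ones. Condition (A2) can be met when $q$ is large and $q\ge p^{2K/\delta}$. With $a=q^{-K}$ and $\eta=a^4$, the numbers $q$, $J$ and $n_0$ can thus all be taken polynomial in $p$ for fixed $k$.

**Proposition 3.3.** Let $\mathcal V$ be a $d$-dimensional space of functions on a finite set of inputs. Almost every $y\in\mathcal V$ has positive distance from the outputs of all feedforward tanh networks, of any depth, with fewer than $d$ nonzero weights.

Apply this to $\mathcal V_k$ and to $\operatorname{span}\{\chi_T:T\in\mathcal T\}$. For almost every target and every sufficiently small error level, the sizes in Theorems 3.1(iii) and 3.2(iii) are then optimal up to the factors $k+1$ and $(k+1)2^{k-1}$, respectively.

## 4. Examples

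These examples follow from the theorems and assume their hypotheses.

### 4.1. XOR, parity and majority problems

Take the full truth table of a Boolean function on $\{\pm1\}^{p-1}\times\{1\}$, with margin targets. For odd $h$, the space $\mathcal V_h$ consists of the polynomials of degree at most $h$ in the bits, and even $h$ adds nothing new (see the start of the Appendix). The fan-in found by (2.3) is thus the Minsky–Papert order of the function, rounded up to an odd number. It is $5$ for the parity of five bits and $1$ for their majority.

Next let the label be the XOR of two bits, hidden among $p-3$ irrelevant bits and flipped independently with a fixed probability below $1/2$. Then $\mathcal T$ has one member, formed by the two bits and the bias. By Theorem 3.2, for small $\lambda$ exactly the irrelevant bits are disconnected after polynomially many steps. The pruned limit has at most $4$ hidden nodes and $16$ weights, whatever $p$ is.

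### 4.2. Real-valued inputs

Suppose that one input coordinate takes nonzero values of distinct moduli on the $J$ samples. All odd Taylor coefficients of $\tanh$ are nonzero, so a Vandermonde determinant gives $\mathcal V_1=\mathbb R^J$. For nonzero point targets the pruned limit has at most $2J$ weights, while almost every target needs $J$.

This network is additive in its inputs, even if the labels were produced by an interaction. So on a fixed sample of this kind, a very large width prevents the method from learning interactions.

## 5. Conclusions

Under (A1)–(A3) and at large width, BGMSR with a warm-up minimizes the fan-in exactly. For polynomials of bounded degree in uniform Boolean inputs, it removes every hidden node's connections to inputs that do not interact, using polynomial resources.

The exponents are large and have not been optimized. The size bounds concern the limit and come with no rate, and the distance in Proposition 3.3 is not quantified. We do not know whether the warm-up can be omitted.

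## 6. Appendix

We prove Theorem 3.1 (Case I) and Theorem 3.2 (Case II) together.

In Case I, let $\mathcal H=\mathbb R^J$ with $\|z\|^2=J^{-1}\sum z_j^2$, let $\mathcal C=\prod I_j$, and fix $y\in\mathcal C\cap\mathcal V_k$.

In Case II, let $\mathcal H$ be the $L^2$ space of the input distribution and $\mathcal C=\{y\}$, and define $\phi,\mathcal V_S,\mathcal V_h$ in $\mathcal H$. Then $\mathcal V_S=\operatorname{span}\{\chi_T:T\subset S,\ |T|\text{ odd}\}$. Indeed, $\tanh(w\cdot\xi)$ is odd in $\xi$, and its mixed derivative at $w=0$ in the variables of an odd set $T$ is a nonzero multiple of $\chi_T$.

In both cases put $\ell(z)=\frac12\operatorname{dist}(z,\mathcal C)^2$. This function is convex, $\nabla\ell$ is $1$-Lipschitz, and $\|\nabla\ell\|^2=2\ell$. Let $P_S$ and $P_h$ be the orthogonal projections onto $\mathcal V_S$ and $\mathcal V_h$. If $w$ is supported in $S$ and $l\in S$, then $\phi(w)$ and $\partial_l\phi(w)$ lie in $\mathcal V_S$.

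Constants $c,C$ depend only on the training set and $b$ in Case I, and only on $k$ and $b$ in Case II. We write $A\lesssim B$ for $A\le\Gamma^CB$, and always assume that $q$ is large. Set

$$\gamma=\begin{cases}1/((2k+1)(2p+7))&\text{in Case I},\\ 1/(7(2k+1))&\text{in Case II},\end{cases}\qquad \delta=\frac\gamma{20},\qquad\theta=\frac1\Gamma,\qquad\rho=q^{-100}.$$

Only finitely many exponents $C$ occur, and none depends on $K$. Take $K\ge300$ larger than twice each of them. By (A2), every factor $\Gamma^C$ below is at most $\lambda^{-1/2}\le q^{\delta/2}$.

The function $F_\alpha$ is even, nonnegative and $C^2$, and

$$xF_\alpha'(x)\ge0,\quad |F_\alpha'|\le C\alpha^{-1/2},\quad|F_\alpha''|\le C\alpha^{-3/2},\quad \sqrt{|x|}-\sqrt\alpha\le F_\alpha(x)\le\sqrt{|x|}. \tag{6.1}$$

In particular, $|F_b'(x)|\le C|x|$, $F_b(x)\le Cx^2$ and $F_a\le F_b+1$.

Let $\Omega_S$ be the set of vectors $\omega$ supported in $S$ with $|\omega|_\infty\le\theta$.

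**Lemma 6.1.** (a) If $1\le|S|\le k$ and $z\in\mathcal H$, then $\max_{\omega\in\Omega_S}|\langle z,\phi(\omega)\rangle|\gtrsim\|P_Sz\|$.

(b) There is $\varepsilon=\Gamma^{-C}\le\theta$ with the following property. For each $z\in\mathcal H$ and $1\le h\le k$, there are $S$ of size $h$ and $\omega\in\Omega_S$ such that $|\langle z,\phi(w)\rangle|\gtrsim\|P_hz\|$ for all $w$ supported in $S$ with $|w-\omega|_\infty\le2\varepsilon$.

*Proof.* By analyticity, the Taylor coefficients at $0$ of $\phi$ restricted to $\mathbb R^S$, up to some degree $n$, span $\mathcal V_S$. The Taylor polynomial of degree $n$ of $\langle z,\phi\rangle$ therefore has maximum modulus at least $c\theta^n\|P_Sz\|$ on $\Omega_S$. The remainder is at most $C\theta^{n+1}\|P_Sz\|$, which gives (a). In Case II, the coordinates of $\phi$ in the basis $\chi_T$ are the same for all $S$ of a given size, so the constants depend only on $k$.

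Next, $\|P_hz\|\lesssim\max_{|S|=h}\|P_Sz\|$, by equivalence of norms on $\mathcal V_h$ in Case I and by Parseval's identity in Case II. Together with (a) and $|\langle z,\phi(w)-\phi(\omega)\rangle|\le C|w-\omega|_\infty\|P_Sz\|$, this gives (b). ∎

Define the *lifetime* and the *free trajectory* of an input weight by

$$L_{il}=\tfrac43|w_{il}^0|^{3/2},\qquad \bar w_{il}(t)=\operatorname{sgn}(w_{il}^0)\big[\tfrac34(L_{il}-t)_+\big]^{2/3}.$$

Note that $|\bar w_{il}(t)-\bar w_{il}(t')|\le|t-t'|^{2/3}$. Put $Q(t)=\mathbb P(L_{il}>t)$ and $N_h(t)=qQ(t)^h$. For $1\le h\le k+1$ define $\tau_h$ by $Q(\tau_h)=q^{-2/(2h-1)}$. Then $\tau_{k+1}<\dots<\tau_1\le\Gamma$, and

$$N_h(\tau_h)=q^{-1/(2h-1)},\qquad N_{h-1}(\tau_h)=q^{1/(2h-1)}. \tag{6.2}$$

The hazard rate of $|w_{il}^0|$ at $x$ lies between $c(1+x)$ and $1+x$. Substitute $x=(3t/4)^{2/3}$, which is at most $C\sqrt{\log q}$ on $[0,\tau_1+1]$. We find that $-Q'\ge cQ$, and that $Q$ changes by a factor of at most $2$ on each subinterval of length $2\theta$.

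Consequently, for $t\le\tau_1$, $|x|\le\theta$ and $0<e\le\theta$,

$$\mathbb P(|\bar w_{il}(t)-x|\le e)\ge e^2Q(t),\qquad \mathbb P(|\bar w_{il}(t)|\le e)\ge e^2. \tag{6.3}$$

The first event occurs if $w^0_{il}$ has a suitable sign and $L_{il}-t$ falls in a certain subinterval of $[0,\theta]$ of length $e^{3/2}$. The second occurs if $|w_{il}^0|\le e$.

**Lemma 6.2.** The following hold outside an event of probability $\lesssim q^{-\gamma}$.

(a) For $1\le h\le k+1$, no node has $h$ or more lifetimes $\ge\tau_h-\theta$. In particular, all $|w^0_{il}|\le2\sqrt{\log q}$.

(b) For $t\in[\tau_{k+1},\tau_1]$ and $1\le h\le k$, the number of nodes with $h$ or more lifetimes $\ge t-\theta$ is $\lesssim N_h(t)+1$.

(c) There is $M_0=\Gamma^C$ with the following property. Let $t\in[\tau_{k+1},\tau_1]$, $1\le|S|=h\le k$, $N_h(t)\ge M_0$ and $\omega\in\Omega_S$. Then $\gtrsim N_h(t)$ nodes satisfy $|\bar w_i(t)-\omega|_\infty\le\varepsilon$ and $L_{il}<t-\theta$ for all $l\notin S$.

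(d) For each multiple $t$ of $q^{-\gamma}$ in $[0,\tau_{k+1}+\theta]$ there is $\beta\in\mathbb R^q$ with

$$|\beta|_1\lesssim1,\qquad|\beta|_2\le q^{-2\gamma},\qquad\Big\|\sum_i\beta_i\phi(\bar w_i(t))-y\Big\|\lesssim q^{-\gamma}.$$

*Proof.* The expected number of nodes with $h$ or more lifetimes $\ge t-\theta$ is at most $(2p)^hN_h(t)$. This gives (a) by (6.2). It gives (b) by Chernoff's inequality on a time grid of mesh $\theta$.

For (c), use a time grid of mesh $\varepsilon^2$ and an $\varepsilon/3$-net of each $\Omega_S$. There are $\lesssim1$ triples $(t,S,\omega)$. For each of them, (6.3) shows that a node meets the conditions, with $\varepsilon/3$ in place of $\varepsilon$, with probability at least

$$(\varepsilon/3)^{2h}Q(t)^h\big(1-2pQ(\tau_{k+1})\big)\gtrsim Q(t)^h.$$

Choose $M_0$ so that the expected count is at least $\Gamma^2$, and apply Chernoff's inequality. For general $t$ and $\omega$, use the preceding grid time and the nearest net point.

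For (d), we construct a function $\psi$ of the initial input weights of one node such that

$$\mathbb E|\psi|\lesssim1,\qquad\sup|\psi|\lesssim q^{1-7\gamma},\qquad\|\mathbb E[\psi\,\phi(\bar w(t))]-y\|\lesssim q^{-\gamma}. \tag{6.4}$$

Then $\mathbb E\psi^2\le q^{1-6\gamma}$. With $\beta_i=\psi(w_i^0)/q$, the mean of $|\beta|_2^2$ and the variances of $|\beta|_1$ and $\sum\beta_i\phi(\bar w_i(t))$ are at most $q^{-6\gamma}$. So (d) fails at a given time with probability at most $3q^{-2\gamma}$, and there are $\lesssim q^\gamma$ times. In constructing $\psi$ we use $Q(t)^{-k}\le2^kq^{1-1/(2k+1)}$.

*Case I.* By Lemma 6.1(a) and separation, the convex hull of $\pm\phi(\Omega_S)$ contains a ball about $0$ of radius $\gtrsim1$ in $\mathcal V_S$. Hence $y$ is a finite sum $\sum_m\alpha_m\phi(\omega_m)$, where $\sum|\alpha_m|\lesssim1$ and each $\omega_m$ lies in some $\Omega_S$ with $|S|=k$. By (6.3), the event $A_m=\{|\bar w(t)-\omega_m|_\infty\le q^{-\gamma}\}$ has probability at least $q^{-2p\gamma}Q(t)^k$. Thus $\psi=\sum_m\alpha_m1_{A_m}/\mathbb P(A_m)$ satisfies (6.4).

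*Case II.* Fix $T\in\mathcal T$. Let $A$ be the event that $\theta/2\le|\bar w_l(t)|\le\theta$ for all $l\in T$. If $p-|T|$ is odd, require also $|\bar w_{l'}(t)|\le\theta$ for one fixed $l'\notin T$. Then $\mathbb P(A)\gtrsim Q(t)^k$. Put

$$\psi_T=\frac{1_A}{\mathbb P(A)}\prod_{l\in T}\operatorname{sgn}(w_l^0).$$

Independence, symmetry and the formula $\tanh s=\int_0^\infty\frac{\sin us}{\sinh(\pi u/2)}\,du$ give

$$\mathbb E[\psi_T\phi(\bar w(t))]=(-1)^{(|T|-1)/2}\mu_T\chi_T,\qquad\mu_T=\int_0^\infty\frac{\sigma(u)^{|T|}\kappa(u)}{\sinh(\pi u/2)}\,du.$$

Here $\sigma(u)=\mathbb E[\sin(u|\bar w_l|)\mid A]$ for $l\in T$, and $\kappa(u)=\prod_{l\notin T}\mathbb E[\cos(u\bar w_l)\mid A]$.

For $u\le1/\theta$ we have $\sigma(u)\ge u\theta/4$. In this range $\kappa(u)\ge0$, since it is an even power, possibly multiplied by one factor that is at least $\cos1$. For $u\le p^{-1/2}$ we have $\kappa(u)\ge(1-\frac1{2p})^p\cos1\ge\frac14$. The range $u>1/\theta$ contributes at most $Ce^{-\Gamma}$ in modulus. Hence $\mu_T\gtrsim1$, and $\psi=\sum_T(-1)^{(|T|-1)/2}y_T\psi_T/\mu_T$ satisfies (6.4). ∎

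Let $\mathcal B$ be the box on which all weights have modulus at most $2q^3$. On $\mathcal B$, the error of one sample, its gradient and the Lipschitz constant of that gradient are at most $q^9$.

Put $E_0=0$ in Case I and $E_0=\frac12\mathbb E(O-y(\xi))^2$ in Case II. With probability at least $1-1/q$,

$$\tilde E(W)-E_0-\ell(z_W)\ \text{ and its partial derivatives have modulus at most }q^{-101}\text{ on }\mathcal B. \tag{6.5}$$

In Case I the difference vanishes. In Case II, apply Hoeffding's inequality with $J\ge q^{300}$ on a $q^{-120}$-net of $\mathcal B$, which has at most $e^{q^2}$ points.

From now on we work on the event where Lemma 6.2 and (6.5) hold. Its probability is at least $1-q^{-\delta}$.

**Lemma 6.3.** All weights stay bounded by $q^3$. Each step has length at most $a^3$ and lowers the objective $E$ in use by at least $\frac\eta2|\nabla E|^2$. If $|w_{il}^n|\le a$, then $|w_{il}^{n+1}|\le a$.

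*Proof.* By (6.1), both objectives have gradients bounded by $a^{-1}$ and $a^{-2}$-Lipschitz on $\mathcal B$. If $E(W^n)\le2q$, then (6.1) bounds each weight by $(2q/\lambda+1)^2\le q^3$. The step then has length at most $a^3$, stays in $\mathcal B$, and gives the stated decrease. Initially $E_b(W^0)\le q$, and the switch at $n_0$ adds at most $\lambda q\le q$. The first two claims follow by induction.

If $|w_{il}^n|\le a/2$, the last claim follows from the step length. If $a/2\le|w^n_{il}|\le a$, then $\lambda|F_a'(w_{il}^n)|\ge\lambda/(4\sqrt a)>q^9$, so the weight moves towards zero by at most $a^3$. ∎

Place $W^n$ at time $t=\eta\lambda n$ and interpolate linearly up to $t_0=\eta\lambda n_0\in[\Gamma^2,\Gamma^2+1]$. Call an input weight *alive* if its modulus exceeds $a$, and *dead* otherwise. By Lemma 6.3, the set $S_i(t)$ of live inputs of node $i$ can only shrink. Let $w_i^\circ$ be $w_i$ with its dead entries set to zero, and put $\phi_i=\phi(w_i^\circ)$.

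For the analysis on $[0,t_0]$, we hold each dead weight at the value it had when it died, or at its initial value if it starts dead. This changes it by at most $2a$ and keeps the path continuous. Let $z(t)$ be the resulting output and $\nu=-\nabla\ell(z)/\lambda$. Define the *data force* by $D_{il}=\dot w_{il}+F_a'(w_{il})$ for live weights and $D_{il}=0$ for dead ones.

The gradient changes by at most $a$ within a step. Together with (6.5), this gives

$$\begin{aligned}\dot v_i&=\langle\nu,\phi_i\rangle-F_b'(v_i)+O(\rho),\\ D_{il}&=v_i\langle\nu,\partial_l\phi(w_i^\circ)\rangle+O(\rho)\qquad(l\in S_i),\\ z&=\textstyle\sum_iv_i\phi_i+O(\rho).\end{aligned} \tag{6.6}$$

The same relations hold with $w_i$ in place of $w_i^\circ$.

We have $\|\nu\|\le q^5$ and $|D_{il}|\le q^9$. The modulus of a live weight grows at speed at most $|D_{il}|$, so its total variation is at most $q^{10}$. Hence the $O(\rho)$ terms contribute to each differential inequality below only a remainder $r$ with $\int_0^{t_0}|r|\le q^{-10}$.

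Put $X_i(t)^2=\sum_l\int_0^tD_{il}^2$.

**Lemma 6.4.** If $t\le\tau_1$ and $X_i=X_i(t)\le1$, then

$$|w_i^\circ(t)-\bar w_i(t)|_\infty\lesssim X_i^{2/3}+a,\qquad L_{il}\ge t-\Gamma^CX_i\ \ (l\in S_i(t)),\qquad\int_0^t|\dot w_i|^2\lesssim1 .$$

*Proof.* A live weight $w$ keeps its sign and satisfies $|w|\le|w^0|+\sqrt tX_i\lesssim1$. For $u=\frac43|w|^{3/2}$ we have

$$\dot u=-1+2\operatorname{sgn}(w)|w|^{1/2}D .$$

So $|u(s)-(L-s)|\lesssim X_i$ as long as the weight is alive. If it died at a time $s\le t$, then $L-t\le L-s\lesssim a^{3/2}+X_i$. These facts give the first two claims.

For the third, integrate $\dot w^2=D\dot w-\frac d{dt}F_a(w)$ and use $D\dot w\le\frac12(D^2+\dot w^2)$. This yields $\int\dot w^2\le\int D^2+2F_a(w^0)$. ∎

Since $\|\phi\|\le1$, the bound $\|\phi_i-\phi(\bar w_i)\|\lesssim X_i^{2/3}+a$ holds for $X_i>1$ as well.

**Lemma 6.5.** On $[0,\tau_1]$ we have $|v|^2\lesssim\lambda^{-1}$ and $\int\|\nu\|^2\lesssim\lambda^{-2}$. For $t\le\tau_{k+1}+\theta$,

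$$|v(t)|^2+\frac1\lambda\int_0^t\ell(z)+\sum_iX_i(t)^2\le q^{-\gamma/2}. \tag{6.7}$$

*Proof.* For a constant vector $\beta$ put $z_\beta=\sum\beta_i\phi_i$. By (6.1), (6.6) and the convexity of $\ell$,

$$\frac d{dt}\Big(\frac12|v|^2-\beta\cdot v\Big)+\frac{\ell(z)}\lambda\le\frac{\ell(z_\beta)}\lambda+C|v||\beta|_2+r. \tag{6.8}$$

Taking $\beta=0$ and using $\|\nu\|^2=2\ell(z)/\lambda^2$ gives the first two bounds. By (6.6), they imply $\sum X_i^2\lesssim\lambda^{-3}$.

On each grid interval of Lemma 6.2(d), take the vector $\beta$ belonging to its left endpoint. Hölder's inequality gives

$$\|z_\beta-y\|\lesssim q^{-2\gamma/3}+\sum_i|\beta_i|X_i^{2/3}\le q^{-2\gamma/3}+|\beta|_1^{1/3}|\beta|_2^{2/3}\Big(\sum_iX_i^2\Big)^{1/3}\lesssim q^{-2\gamma/3}.$$

Hence $\ell(z_\beta)\lesssim q^{-4\gamma/3}$.

Now integrate (6.8) over the $\lesssim q^\gamma$ intervals. Each boundary term $\beta\cdot v$ has modulus $\lesssim\lambda^{-1/2}q^{-2\gamma}$. So the first two terms of (6.7) are $\lesssim\lambda^{-1}q^{-\gamma}$. By (6.6) again, $\sum X_i^2\lesssim\lambda^{-3}q^{-\gamma}$. Since $\lambda\ge q^{-\gamma/20}$, (6.7) follows. ∎

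Call node $i$ *free* at time $t$ if $X_i(t)\le\zeta$, where $\zeta=\Gamma^{-C}\le1$. By Lemma 6.4 we can choose $\zeta$ so that a free node satisfies

$$|w_i^\circ(t)-\bar w_i(t)|_\infty\le\varepsilon,\qquad L_{il}\ge t-\theta\ \text{ for }l\in S_i(t). \tag{6.9}$$

One further smallness condition on $\zeta$ is imposed after (6.13).

By (6.7), there is $s_k\in[\tau_{k+1},\tau_{k+1}+\theta]$ at which $\ell(z)/\lambda+\sum F_b(v_i)\le1$ and all nodes are free. Lemma 6.2(a) and (6.9) then give

$$|S_i|\le k\quad\text{for all }i,\text{ from time }s_k\text{ on}. \tag{6.10}$$

It remains to show that the fit survives the extinction of the other classes.

**Lemma 6.6.** There are a time $s_0<\tau_1$ and a set $R_0$ of $\lesssim1$ nodes such that, at time $s_0$, every node outside $R_0$ has $S_i=\emptyset$ and $|v_i|\le1$, and

$$\frac{\ell(z)}\lambda+\sum_iF_b(v_i)+\sum_{i\in R_0}\sum_lF_a(w_{il})\lesssim1 .$$

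Moreover, $\int_{s_k}^{\tau_{h+1}}N_h\|P_h\nu\|^2\,dt\lesssim1$ for $1\le h<k$.

*Proof.* We pass through stages $m=k,k-1,\dots,1$. Stage $m$ starts at a time $s_m$ with an exceptional set $R=R_m$ of nodes, whose trajectories we do not follow. Put

$$H=\frac{\ell(z)}\lambda+\sum_iF_b(v_i)+\sum_{i\in R}\sum_lF_a(w_{il}),\qquad V^2=\sum_{i\notin R}v_i^2,\qquad U^2=\sum_{i\notin R}\langle\nu,\phi_i\rangle^2 .$$

The induction hypothesis is that, for some $B$ with $1\le B\lesssim1$, at time $s_m$ we have

$$|R|\le B,\quad H\le B,\quad V^2\le2^{-m-1}\zeta^2,\qquad |S_i|\le m\ \text{ and }\ X_i^2\le2^{-m-1}\zeta^2\ \text{ for }i\notin R. \tag{6.11}$$

By (6.7) and (6.10), it holds for $m=k$ with $R=\emptyset$ and $B=1$.

The stage ends at the time $s_{m-1}$ defined by $N_m(s_{m-1})=M$, where $M\ge M_0$ is a power of $\Gamma$ chosen below. By (6.2), $\tau_{m+1}+\theta<s_{m-1}<\tau_m$, so $s_{m-1}>s_m$.

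Work on the longest initial part of $[s_m,s_{m-1}]$ on which $H\le B+2$, $V\le\zeta$, and all nodes outside $R$ are free. In Steps 1–3, the implied exponents do not depend on $\zeta$, $B$ or $M$.

*Step 1: the residual.* Let $1\le h\le m$, so that $N_h\ge M$. Choose $S$ and $\omega$ for the vector $\nu$ by Lemma 6.1(b). Lemma 6.2(c) supplies $\gtrsim N_h$ nodes. At least half of them lie outside $R$ if $M\ge\Gamma^CB$. By (6.9), each of these has $w_i^\circ$ supported in $S$ and within $2\varepsilon$ of $\omega$. Therefore

$$N_h\|P_h\nu\|^2\lesssim U^2\qquad(1\le h\le m). \tag{6.12}$$

Put $Z(t)^2=\int_{s_m}^t|\dot v|^2$. By (6.6), $U\le|\dot v|+CV+1$, so $\int U^2\lesssim Z^2+1$.

*Step 2: the energy.* Let $x$ be an output weight, or a live input weight of a node in $R$. Then $\partial H/\partial x=-\dot x+O(\rho)$. For every other live input weight, $\partial H/\partial w_{il}=-D_{il}+O(\rho)$, and $|D_{il}|\le C|v_i|\,\|P_{|S_i|}\nu\|+O(\rho)$. The Cauchy–Schwarz inequality and (6.12) give

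$$\dot H\le-\tfrac12|\dot v|^2+\Gamma^CVU\Lambda^{1/2}+r,\qquad\Lambda=\sum_{h=1}^m\frac1{N_h}\sum_{i\notin R,\ |S_i|=h}|\dot w_i|^2 .$$

We claim that $\int\Lambda\lesssim1$. Cut the time interval into $\lesssim1$ pieces of length at most $\theta$. On each piece $N_h$ varies by a factor of at most $2^k$. A node with $|S_i|=h$ somewhere in the piece has at least $h$ live weights at its left endpoint. By (6.9) and Lemma 6.2(b), there are $\lesssim N_h$ such nodes outside $R$. Each has $\int|\dot w_i|^2\lesssim1$ by Lemma 6.4, which proves the claim.

Integration now gives

$$H+\tfrac12Z^2\le B+\Gamma^C\zeta(Z+1)+q^{-10}. \tag{6.13}$$

We fix $\zeta$, once for all stages, so that $\Gamma^C\zeta\le\frac14$ here. Then $H+\frac14Z^2\le B+1$, and so $\int U^2\lesssim B$.

*Step 3: the nodes outside $R$.* Let $g=\sum_{i\notin R}v_i\phi_i\in\mathcal V_m$. By (6.1), $|v_i|\le(B+3)^2$, so $|z-g|\le CB^3$ at every input. Also $\ell(z)\le\lambda(B+2)\le1$. We claim that

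$$\langle\nu,g\rangle\le CB^3\|P_m\nu\|.$$

In Case II this holds because $\|z\|\le C$. In Case I, $\nu$ is supported on $A=\{j:z_j\notin I_j\}$. For $j\in A$, the value $z_j$ is within $C$ of a finite endpoint of $I_j$, so $|g_j|\le CB^3$. There are only finitely many sets $A$. Hence some $g'\in\mathcal V_m$ agrees with $g$ on $A$ and has $\|g'\|\le CB^3$. Since $\langle\nu,g\rangle=\langle P_m\nu,g'\rangle$, the claim follows.

By (6.1) and (6.6), $\frac12\frac d{dt}V^2\le\langle\nu,g\rangle+r$. For $i\notin R$ we also have $\frac d{dt}X_i^2\lesssim\|P_m\nu\|^2+|r|$. By (6.12), $\int\|P_m\nu\|^2\lesssim B/M$. Thus $V^2$ and each such $X_i^2$ increase by

$$\lesssim B^4M^{-1/2}+q^{-10}.$$

Choose $M\lesssim1$ so large that this increase is at most $2^{-m-1}\zeta^2$. Then $V^2$ and $X_i^2$ stay at most $2^{-m}\zeta^2$.

*Step 4: the next stage.* All three conditions defining our time interval now hold with room to spare. By continuity, the interval is the whole of $[s_m,s_{m-1}]$.

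Form $R_{m-1}$ by adding to $R_m$ the nodes with $|S_i(s_{m-1})|=m$. By (6.9) and Lemma 6.2(b), there are $\lesssim M$ new nodes, and each adds $\lesssim1$ to $H$. So (6.11) holds for $m-1$, with a new $B\lesssim1$.

The case $m=0$ of (6.11) is the first assertion of the lemma. The second follows by integrating (6.12) over the stages $m\ge h$, since $\tau_{h+1}<s_{h-1}$. ∎

In Case II, let $\Delta$ be the family of all subsets of members of $\mathcal T$. Let $P_\Delta$ be the projection onto $\mathcal V_\Delta=\operatorname{span}\{\chi_T:T\in\Delta,\ |T|\text{ odd}\}$.

**Lemma 6.7.** In Case II, $S_i(\tau_1)\in\Delta$ for every $i$.

*Proof.* Call node $i$ *bad* at time $t$ if $S_i(t)\notin\Delta$. A bad node was bad at all earlier times. Put

$$Y^2=\sum_{i\text{ bad}}v_i^2,\qquad g=\sum_{i\text{ bad}}v_i\phi_i.$$

The jumps of $Y$ are downward. Work on the longest initial part of $[s_k,\tau_1]$ on which every currently bad node is free.

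Both $y$ and the features of the nodes that are not bad lie in $\mathcal V_\Delta$. Since $\nu=(y-z)/\lambda$, it follows that

$$(I-P_\Delta)g=-\lambda(I-P_\Delta)\nu+O(\rho).$$

Hence $\langle\nu,(I-P_\Delta)g\rangle\le r$, and (6.6) gives $\frac12\frac d{dt}Y^2\le\langle\nu,P_\Delta g\rangle+r$.

Consider a bad node with $|S_i|=h$. The projection $P_\Delta$ removes the monomial $\chi_{S_i}$ from $\phi_i$, if it is present. So $P_\Delta\phi_i\in\mathcal V_{h-1}$, and this vector vanishes when $h=1$. By (6.9) and Lemma 6.2(a), (b), such nodes exist only while $t<\tau_h$. By (6.2), their number is then

$$\lesssim N_h+1\le2q^{-1/(2k+1)}N_{h-1}.$$

The Cauchy–Schwarz inequality therefore gives

$$\frac d{dt}Y^2\le\Gamma^Cq^{-1/(4k+2)}\,Y\sum_{h=2}^k1_{\{t<\tau_h\}}N_{h-1}^{1/2}\|P_{h-1}\nu\|+r .$$

We have $Y\lesssim\lambda^{-1/2}$ by Lemma 6.5, and the sum has integral $\lesssim1$ by Lemma 6.6. With (6.7), this yields $Y^2\lesssim q^{-\gamma/2}$.

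By (6.6) and Lemma 6.5, every bad node now has $X_i^2\lesssim\lambda^{-2}q^{-\gamma/2}$. Hence $X_i^2\le\zeta^2/2$. By continuity, bad nodes remain free up to and including time $\tau_1$. At that time a free node has $S_i=\emptyset$, by (6.9) and Lemma 6.2(a). So no bad node remains. ∎

*Proof of (i) of Theorems 3.1 and 3.2.* The dead weights contribute at most $\lambda pq\sqrt a$ to the penalty. By Lemma 6.6 and (6.5), $E_b-E_0\lesssim\lambda$ at the first iterate after time $s_0$. By Lemma 6.3, this bound persists up to step $n_0$.

Let $i\notin R_0$. On $[s_0,t_0]$ we have $\phi_i=0$, so $\dot v_i=-F_b'(v_i)+O(\rho)$. Now $F_b'(x)/x\ge c$ for $0<|x|\le2$, and $t_0-s_0\ge\Gamma^2/2$. Hence $|v_i^{n_0}|\le q^{-2}$. By (6.1), the switch from $E_b$ to $E_a$ adds at most $\lambda(|R_0|+1)$. Thus

$$E_a(W^n)-E_0\lesssim\lambda\qquad(n\ge n_0). \tag{6.14}$$

Pruning changes the output by $O(\rho)$. By (6.5) and (6.14), $\ell(z_{\widehat W^n})\lesssim\lambda$, and so $2\ell(z_{\widehat W^n})\le\sqrt\lambda$. This proves both error bounds.

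In Case I, the fan-in is at most $k$ by (6.10). The polyhedra $\mathcal V_{k-1}$ and $\mathcal C$ are disjoint, so they have positive distance. For large $q$ the error bound therefore excludes a fan-in below $k$.

In Case II, all input sets belong to $\Delta$ by Lemmas 6.3 and 6.7. If $y_T^2>\sqrt\lambda$, then $\chi_T$ has a nonzero coefficient in the pruned output, so some input set contains $T$. If $T$ is maximal in $\mathcal T$, that set equals $T$. ∎

*Proof of (ii) of Theorems 3.1 and 3.2.* We use the following special case of [21, Theorem 2.9]. Let $E$ be $C^1$ and definable in an o-minimal structure. Let $(W^n)$ be bounded, and suppose that for some $c_1,c_2>0$,

$$E(W^{n+1})\le E(W^n)-c_1|W^{n+1}-W^n|^2,\qquad|\nabla E(W^{n+1})|\le c_2|W^{n+1}-W^n|.$$

Then $W^n$ converges to a stationary point.

The function $E_a$ is definable in the real exponential field, which is o-minimal [22]. Lemma 6.3 and the Lipschitz bound on $\mathcal B$ give the other conditions. Dead weights remain in $[-a,a]$ in the limit, and (6.14) passes to the limit. So the proof of (i) applies to $W^*$. ∎

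*Proof of (iii) of Theorems 3.1 and 3.2.* For point targets both objectives are $C^2$. We use the following result of [20]. If a $C^2$ function has Hessian bounded in norm by $L$, and $\eta<1/L$, then only a null set of starting points leads gradient descent to a stationary point where the Hessian has a negative eigenvalue.

Multiply $\tilde E$ by a smooth cutoff that is supported in $\mathcal B$ and equals $1$ when all weights have modulus at most $\frac32q^3$. Both Hessians are then globally bounded by $a^{-2}$, and our trajectories are unchanged. The first $n_0$ steps are diffeomorphisms, so, conditionally on the sample, $W^{n_0}$ has a density. Hence $\nabla^2E_a(W^*)$ is positive semidefinite almost surely on our event.

The vectors $\phi(w_i^\circ)$ of the nodes of $\widehat W^*$ lie in $\mathcal V_k$ in Case I and in $\mathcal V_\Delta$ in Case II. Suppose that $\sum\beta_i\phi(w_i^\circ)=0$ for a unit vector $\beta$ indexed by these nodes. Their output weights satisfy $a<|v_i|\le q^3$. The second derivative of $E_a$ along the direction $\beta$ in the output weights is then

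$$\frac1J\sum_j\Big(\sum_i\beta_i\tanh(w_i\cdot\xi^j)\Big)^2-\frac\lambda4\sum_i\frac{\beta_i^2}{|v_i|^{3/2}}\le q^2a^2-\frac\lambda4q^{-9/2}<0 .$$

This is a contradiction, so the vectors are linearly independent. Each node carries at most $k+1$ weights, and $\dim\mathcal V_\Delta\le2^{k-1}|\mathcal T|$. Both counts follow. ∎

*Proof of Proposition 3.3.* After unused nodes are discarded, there are finitely many architectures with fewer than $d$ weights. Their outputs form a set definable in the real exponential field. Definable images and closures do not increase dimension [23], so the closure of this set has dimension less than $d$. It therefore meets $\mathcal V$ in a null set. ∎
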